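# Optimal Transmission for Many Sensors with Packet Length Constraint: Exact Error Exponents of Linear Codes and the Price of Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies remote estimation of independent unstable linear Gaussian processes over a lossless channel that carries $m$ real numbers per time step, so that one state estimate may occupy several packets. We optimize what is sent as well as who sends. A packet may be any causal linear combination of the measurements of all sensors. Each step may also carry a short header that depends arbitrarily on the data, which covers event-triggered scheduling. For a network with $K$ copies of each of $n$ processes, with $m$ fixed and headers of $o(K)$ bits, the optimal total error grows exponentially in $K$. We determine exactly which vectors of exponents are achievable. The answer is a linear program that involves only the moduli and multiplicities of the unstable eigenvalues. It is attained by running several round robins at once and adding their packets. Hence scheduling is not optimal in general, although the processes are independent. We characterize when it is optimal. We also show that it needs at most $n$ times the optimal bandwidth, that this factor is sharp when the state dimensions may differ, and that for scalar processes the sharp factor is $1+1/2+\cdots+1/n$.

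*Keywords:* Sensor scheduling, remote estimation, packet length, superposition, error exponent.

## 1. INTRODUCTION

When many sensors report to one estimator over a narrow channel, most of them must be silent most of the time. The usual design lets each sensor compute a local estimate and lets a scheduler decide whose estimate is sent next. This design rests on two premises. The first is that an estimate is sent as a whole. The second is that independent processes are best served one at a time.

Much is known under these premises. Shi and Zhang (2012) solved the scheduling problem for two processes, and Han et al. (2017) treated more than two. Zhao et al. (2014) and Mo et al. (2014) established approximation by periodic schedules. Wu et al. (2013) let the decision to transmit depend on the data. Our starting point is the work of Wu et al. (2016, 2018). They observed that states of different dimensions need different numbers of packets, and studied the consistency and threshold structure of the resulting Markov decision process. For a related model with unequal update sizes, Mukherjee et al. (2026) gave an index heuristic. Simple exact solutions for arbitrary finite networks are unlikely, since even deciding whether given update deadlines can be met is NP-hard (Kleinberg and Mishra, 2026).

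Other work optimizes the content of the packets. Ribeiro et al. (2010) reviewed Kalman filtering from data of reduced dimension. Aspeel et al. (2023) expressed the least number of linear messages over a finite horizon as a rank minimization problem, to which they applied a heuristic. Leong et al. (2008) studied analog addition of signals from sensors that observe one common process. Sums of unstable modes also appear in feedback codes for Gaussian networks (Kramer, 2002; Elia, 2004). For digital channels, data rate theorems tell when the error can be kept bounded (Nair and Evans, 2004; Zafzouf et al., 2020).

These results leave open what accuracy a channel with $m$ real packets per step can give to each process, and how much the two premises cost. We answer both questions at the level of error exponents. The setting is a lossless channel, linear packets, and $K$ copies of each of $n$ processes, where $K\to\infty$ and $m$ is fixed. To our knowledge, no exact characterization of this kind was known. There are three contributions.

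1) We show that a vector of exponents is achievable if and only if the value of an explicit linear program is at most $m$. The converse allows a central encoder, time-varying and randomized coefficients, nonlinear estimators, and arbitrary data-dependent headers of $o(K)$ bits per step.

2) We identify an optimal policy. It adds the packets of several round robins, grouped along concave chains in the plane of growth rate and target exponent. It is periodic and uses no headers or feedback.

3) We find the exact regions of schedules, including event-triggered ones, and of the whole-estimate policies of Wu et al. (2016). This gives a necessary and sufficient condition for scheduling to be optimal, and its sharp worst-case loss in bandwidth.

Section 2 describes the model. Section 3 contains the main results. Section 4 evaluates them on the example of Wu et al. (2016), and Section 5 concludes. The longer proofs are in the Appendix.

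*Notation:* The trace, transpose and spectral radius of $X$ are $\operatorname{Tr}X$, $X^\top$ and $\rho(X)$. The symbol $\preceq$ is the semidefinite order, and inequalities between vectors hold entrywise. The all-ones vector is $\mathbf 1$, and $e_j$ is the $j$-th unit vector. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\otimes$ for the Kronecker product.

## 2. SYSTEM SETUP AND PROBLEM FORMULATION

For $i=1,\dots,n$, process $i$ and its sensor obey
$$x_{k+1}=A_ix_k+w_k,\qquad y_k=C_ix_k+v_k,\qquad x_k\in\mathbb R^{n_i}.$$
The noises are white, centered and Gaussian, with covariances $Q_i\succeq0$ and $R_i\succ0$. They are independent of each other and of $x_0$. Throughout, $(A_i,\sqrt{Q_i})$ is stabilizable, $(A_i,C_i)$ is detectable, and $\rho(A_i)>1$. The network consists of $K$ copies of each process, and all $nK$ copies are independent. Unequal proportions can be modeled by listing a process several times.

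Let $h_i(X)=A_iXA_i^\top+Q_i$, and let $\overline P_i$ be the steady-state error covariance of the local Kalman filter. As in Wu et al. (2016), the filters are in steady state, so we take $x_0\sim\mathcal N(0,h_i(\overline P_i))$. The local estimate then satisfies
$$\hat x_k=A_i\hat x_{k-1}+B_i\varepsilon_k,\qquad \hat x_{-1}=0,\qquad B_iB_i^\top=h_i(\overline P_i)-\overline P_i .$$
The normalized innovations $\varepsilon_k$ are independent standard Gaussian vectors. They are related to the measurements by a causal and causally invertible linear map (Anderson and Moore, 1979).

**Lemma 2.1.**

1. If $\check x_k$ is a function of the measurements of all sensors up to time $k$ and of an independent seed, then $\mathbb E|x_k-\check x_k|^2=\operatorname{Tr}\overline P_i+\mathbb E|\hat x_k-\check x_k|^2$.
2. Every eigenvalue of $A_i$ of modulus greater than one is controllable for $(A_i,B_i)$.

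**Proof:** Part 1 holds because $x_k-\hat x_k$ is centered and independent of those measurements and of the seed. For part 2, suppose that $v\neq0$, $v^*A_i=\lambda v^*$, $|\lambda|>1$ and $v^*B_i=0$. Then $(|\lambda|^2-1)v^*\overline P_iv+v^*Q_iv=0$. Hence $Q_iv=0$, which contradicts stabilizability. ∎

A packet is one real number. Since a nonlinear map can store any vector in one real number, we require packets to be linear in the data.

A *code* has a random seed $\omega$, which is independent of the processes and known to the estimator. At time $k$ it delivers two items.

- A *header* $g_k$ from an alphabet of size at most $e^{\beta_K}$. It is any measurable function of $\omega$ and of all measurements up to time $k$.
- A vector of *packets* $u_k=G_kY_k\in\mathbb R^m$. Here $Y_k$ lists the measurements of all sensors up to time $k$. The matrix $G_k$ is any measurable function of $(\omega,g_0,\dots,g_k,u_0,\dots,u_{k-1})$.

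The remote estimates $\check x_k$ are arbitrary measurable functions of $\omega$ and of everything delivered up to time $k$. Two subclasses are of interest.

A *schedule* is a code in which every row of every $G_k$ involves only one sensor. Any data-dependent choice of the transmitting sensors is allowed, since naming them takes a header of $O(\log K)$ bits.

A *whole-estimate policy* is a policy of Wu et al. (2016). In each step at most $m$ sensors, chosen independently of the data, send one packet each. An estimate of process $i$ takes $d_i\ge n_i$ packets and is used only when it is complete.

With $c$ indexing the copies, the cost of process $i$ is
$$J_i(K)=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\sum_{c=1}^K\mathbb E\big|x_k^{(i,c)}-\check x_k^{(i,c)}\big|^2 .$$
We call $E\in(0,\infty)^n$ *achievable* if there are codes, one for each $K$, with $\beta_K=o(K)$ and
$$\limsup_{K\to\infty}\frac1K\ln J_i(K)\le E_i,\qquad i=1,\dots,n .$$

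**Problem 2.2.** For a fixed integer $m\ge1$, find the vectors $E$ that are achievable by codes, by schedules and by whole-estimate policies.

**Remark 2.3.** Multiplying $Q_i$ and $R_i$ by $e^{-E_iK}$ multiplies the attainable values of $J_i$ by the same factor. So Problem 2.2 also asks how many processes with small noise can be tracked with error $e^{o(K)}$. The regime is analogous to that of generalized degrees of freedom in network information theory (Etkin et al., 2008).

## 3. MAIN RESULTS

We first state the achievable region as a linear program. We then describe a policy that attains it and compare this policy with scheduling.

### 3.1 Linear Programming Formulation

For each $i$, split $\mathbb R^{n_i}$ into real invariant subspaces of $A_i$. Take one subspace for each eigenvalue modulus greater than one, and a *remainder* for all other eigenvalues. We call the subspaces of the first kind *classes*, and number the classes of all $n$ processes by $j=1,\dots,p$. Class $j$ has the following data.

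1) Its dimension is $\nu_j$, and $A_i$ acts on it by a matrix $\Lambda_j$.

2) Its *growth rate* is $a_j=2\ln\rho(\Lambda_j)>0$.

3) Its *target* is $\ell_j=E_i$, where $i$ is the process to which it belongs.

4) Its *holding time* is $\tau_j=\ell_j/a_j$. After an exact update, its error reaches $e^{\ell_jK}$ in about $\tau_jK$ steps.

Let $\mathcal H$ be the cone of symmetric $p\times p$ matrices $H$ with
$$H_{jl}\le0\ \ (j\ne l),\qquad H\mathbf 1\ge0,\qquad Ha\ge0 .$$
Define
$$\mu(E)=\min\{\mathbf 1^\top Ha:\ H\in\mathcal H,\ H\ell=\nu\}. \tag{1}$$
The matrix $\operatorname{diag}(\nu_j/\ell_j)$ is feasible and the objective is nonnegative, so the minimum exists.

**Theorem 3.1.** Exact region. The vector $E$ is achievable if and only if $\mu(E)\le m$.

**Proof:** Sufficiency is Theorem 3.4 below. Necessity is proved in Appendix A.3. ∎

In particular, the noise covariances, the output matrices, the arguments of the eigenvalues and the Jordan structure do not affect the region.

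### 3.2 Structural Policy

Put $a_0=\ell_0=0$ and $j_0=0$. A *chain* is a sequence of classes $\mathcal C=(j_1,\dots,j_q)$ with $a_{j_1}<\dots<a_{j_q}$ whose slopes
$$s_r=\frac{\ell_{j_r}-\ell_{j_{r-1}}}{a_{j_r}-a_{j_{r-1}}}$$
satisfy $s_1>\dots>s_q>s_{q+1}:=0$. Thus the points $(a_{j_r},\ell_{j_r})$ are the corners of an increasing concave polygon that starts at the origin.

The *load* $\chi^{\mathcal C}\in\mathbb R^p$ has the entries $\chi^{\mathcal C}_{j_r}=s_r-s_{r+1}$ and is zero elsewhere. The function $t\mapsto\sum_l\chi_l^{\mathcal C}\min(t,a_l)$ vanishes at $0$ and has slope $s_r$ between $a_{j_{r-1}}$ and $a_{j_r}$. Therefore
$$\sum_l\chi^{\mathcal C}_l\min(a_j,a_l)=\ell_j\qquad\text{for every } j\in\mathcal C. \tag{2}$$
A single class $j$ is a chain with load $\tau_je_j$. Targets increase strictly along a chain, so a chain contains at most one class of each process.

**Lemma 3.2.** Chain decomposition.
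$$\mu(E)=\min\Big\{\sum_{\mathcal C}\theta_{\mathcal C}:\ \theta\ge0,\ \sum_{\mathcal C}\theta_{\mathcal C}\chi^{\mathcal C}=\nu\Big\}, \tag{3}$$
and some minimizer uses at most $p$ chains.

**Proof:** See Appendix A.1. ∎

The next lemma shows how the classes of one chain can share the same packets.

**Lemma 3.3.** Superposition. Let $F_1,\dots,F_q$ be fixed commuting real $N\times N$ matrices. Suppose that all eigenvalues of $F_j$ have modulus $\rho_j>1$, and that the $\rho_j$ are distinct. Let $M_j$ be integers such that each $M_j/K$ has a finite positive limit. For $r\in\mathbb Z/M_j\mathbb Z$, let
$$\xi_{j,r}(t)=F_j\xi_{j,r}(t-1)+\zeta_{j,r}(t),$$
where $\xi$ and $\zeta$ vanish for $t<0$ and $\mathbb E|\zeta_{j,r}(t)|^2$ is bounded by a constant. Put
$$v(t)=\sum_{j=1}^q\xi_{j,\,t\bmod M_j}(t). \tag{4}$$
Then, for large $K$, each $\xi_{j,r}(t)$ has a linear estimate from $v(0),\dots,v(t)$ whose mean square error is at most
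$$K^{O(1)}\prod_{l=1}^q\min(\rho_j,\rho_l)^{2M_l},$$
uniformly in $r$ and $t$.

**Proof:** See Appendix A.2. ∎

**Theorem 3.4.** Superposed round robins. If $\mu(E)\le m$, then $E$ is achieved by deterministic periodic codes without headers or feedback. Each packet is a sum of at most $n$ coordinates of local estimates, taken in bases adapted to the classes.

**Proof:** Take weights $\theta$ that are feasible in (3) and have sum at most $m$. Fix $\delta>0$.

Put $N=\prod_j\nu_j$ and identify $\mathbb R^N$ with $\bigotimes_j\mathbb R^{\nu_j}$. A *bundle* of class $j$ consists of the class-$j$ components of the local estimates of $N/\nu_j$ copies. Arrange them in a vector of $\mathbb R^N$ whose transition matrix is $I\otimes\cdots\otimes\Lambda_j\otimes\cdots\otimes I$. These $p$ matrices commute.

Divide time into frames of $L$ steps, and put $b_{\mathcal C}=\lfloor\theta_{\mathcal C}(L-1)/N\rfloor$. Choose $L$, independently of $K$, so that
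$$(1+\delta)\,b_{\mathcal C}N/L\ge\theta_{\mathcal C}\qquad\text{for every }\mathcal C .$$
Form $b_{\mathcal C}$ groups for each chain $\mathcal C$. For each $j\in\mathcal C$, such a group has room for $M_j=\lceil(1+\delta)\chi_j^{\mathcal C}K/L\rceil$ bundles of class $j$. The total number of places for copies of class $j$ is at least
$$\sum_{\mathcal C}b_{\mathcal C}\,\frac{(1+\delta)\chi_j^{\mathcal C}K}{L}\,\frac N{\nu_j}\ \ge\ \frac K{\nu_j}\sum_{\mathcal C}\theta_{\mathcal C}\chi_j^{\mathcal C}=K .$$
Give every copy a place, and fill the unused places with zero.

In frame $t$, each group sends the vector (4) formed from its bundles at the first step of the frame. This takes $N\sum_{\mathcal C}b_{\mathcal C}\le m(L-1)$ packets, so the last step of the frame is free. Lemma 3.3 applies with $\rho_j=e^{a_jL/2}$. By (2), the mean square error of class $j$ is at most
$$K^{O(1)}\exp\Big(L\sum_{l\in\mathcal C}M_l\min(a_j,a_l)\Big)\le K^{O(1)}e^{(1+\delta)\ell_jK}.$$
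During the next frame the estimator predicts fewer than $2L$ steps ahead. This changes the bound by a constant factor.

Use the free steps to send snapshots of the remainders, one coordinate at a time and in cyclic order. Each remainder is then refreshed every $O(K)$ steps. Its eigenvalues have modulus at most one, so its error is $K^{O(1)}$.

Lemma 2.1 now gives $J_i(K)\le K^{O(1)}e^{(1+\delta)E_iK}$. Letting $\delta$ tend to zero slowly enough with $K$ completes the proof. ∎

**Remark 3.5.** Adding packets helps because an unstable process contracts backward in time. A coarse estimate of the present state of a fast process determines its earlier states accurately. The estimator subtracts them from the earlier sums and so uncovers a slower process, after a delay that the slower process can tolerate. The sensors need not exchange data. The sums must be formed on the way, by a gateway or by the medium.

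### 3.3 The Price of Scheduling

Define
$$\mu_{\rm s}(E)=\sum_{j=1}^p\frac{\nu_j}{\tau_j},\qquad \mu_{\rm w}(E)=\sum_{i=1}^n\frac{2d_i\ln\rho(A_i)}{E_i}.$$
The first quantity is the value of (1) when $H$ is required to be diagonal.

**Theorem 3.6.** The vector $E$ is achievable by schedules if and only if $\mu_{\rm s}(E)\le m$. It is achievable by whole-estimate policies if and only if $\mu_{\rm w}(E)\le m$. In both cases periodic policies suffice.

**Proof:** See Appendix A.4. ∎

Thus event triggering does not enlarge the region of schedules. The next theorem shows when superposition reduces the required bandwidth, and by how much.

**Theorem 3.7.** Price of scheduling.

1. The equality $\mu_{\rm s}(E)=\mu(E)$ holds if and only if no two classes $j,l$ satisfy both $\ell_j<\ell_l$ and $\tau_j>\tau_l$.
2. For every system, $\mu_{\rm s}(E)\le n\,\mu(E)$. The factor $n$ cannot be reduced.
3. Suppose that each process has exactly one class, and that $\nu_1\le\dots\le\nu_n$. The supremum of $\mu_{\rm s}/\mu$ over all growth rates and targets is
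$$\sum_{i=1}^n\frac{\nu_i}{\nu_1+\dots+\nu_i}. \tag{5}$$
For scalar processes this equals $1+1/2+\dots+1/n$.

**Proof:** 1) The first two classes of any chain of length at least two form such a pair. If there is no such pair, all chains are single classes, and (3) gives $\mu=\mu_{\rm s}$.

Conversely, such a pair has $a_j<a_l$ and is a chain with $s_1=\tau_j$. Its load satisfies
$$\frac{\chi_j}{\tau_j}+\frac{\chi_l}{\tau_l}=1+s_2\Big(\frac1{\tau_l}-\frac1{\tau_j}\Big)>1 .$$
Give this chain a small positive weight and cover the rest of $\nu$ by single classes. The total weight is less than $\mu_{\rm s}$.

2) By (2), $\chi^{\mathcal C}_j\le\tau_j$. A chain has at most $n$ classes, so $\sum_j\chi_j^{\mathcal C}/\tau_j\le n$. Summing with optimal weights gives $\mu_{\rm s}\le n\mu$. Sharpness follows from part 3, since (5) tends to $n$ when all the ratios $\nu_{i+1}/\nu_i$ tend to infinity.

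3) Fix $t>0$ and a chain. If the chain contains classes with holding time at most $t$, let $j$ be the first of them. By (2),
$$\sum_{l:\ \tau_l\le t}\chi_l^{\mathcal C}\le\sum_{l:\ a_l\ge a_j}\chi_l^{\mathcal C}\le\tau_j\le t .$$
Summing with optimal weights gives $\sum_{\tau_l\le t}\nu_l\le\mu t$. If the permutation $\pi$ lists the classes by increasing holding time, it follows that
$$\frac{\mu_{\rm s}}{\mu}\le\sum_i\frac{\nu_{\pi(i)}}{\nu_{\pi(1)}+\dots+\nu_{\pi(i)}} .$$
Consider two adjacent dimensions $b\le c$ that follow a partial sum $S$. Listing $b$ first rather than $c$ first increases the right side by
$$\frac{bc}{S+b+c}\Big(\frac1{S+b}-\frac1{S+c}\Big)\ge0 .$$
So the right side is at most (5).

For the reverse inequality, take $a_i=\eta^i$ with $0<\eta<1$, and $\ell_i=\sum_l\nu_l\min(a_i,a_l)$. Then $(n,n-1,\dots,1)$ is a chain with load $\nu$, so $\mu\le1$. As $\eta\to0$ we have $\tau_i\to\nu_1+\dots+\nu_i$, so $\mu_{\rm s}$ tends to (5). ∎

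Wu et al. (2016) minimize the unweighted total cost, which corresponds to equal targets. Theorems 3.1, 3.6 and 3.7 give its exponent.

**Corollary 3.8.** The least exponent of $\sum_iJ_i(K)$ over all codes is
$$\frac2m\sum_{i=1}^n\ \sum_{\lambda\in\operatorname{spec}A_i,\ |\lambda|>1}\ln|\lambda|,$$
where eigenvalues are counted with multiplicity. Periodic schedules attain it. The least exponent over whole-estimate policies is $\frac2m\sum_id_i\ln\rho(A_i)$.

**Remark 3.9.** The two premises fail for different reasons. Sending whole estimates charges every packet of a process at the growth rate of its fastest mode, and this can be costly even with equal targets. Serving the processes one at a time loses nothing with equal targets. It can lose a factor arbitrarily close to $n$ when both the targets and the dimensions differ.

## 4. NUMERICAL EXAMPLES

We evaluate the formulas on the system of Wu et al. (2016), with $m=1$ and
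$$A_1=1.4,\qquad A_2=\begin{bmatrix}1.2&1\\0&1\end{bmatrix}.$$
There are two classes, with $\nu=(1,1)$, $a_1=2\ln1.4\approx0.673$ and $a_2=2\ln1.2\approx0.365$. The eigenvalue $1$ belongs to the remainder.

By Corollary 3.8, the optimal exponent of the total cost is $1.038$. Whole-estimate policies attain $1.402$ with one packet per coordinate. With the packet lengths $(3,4)$ used in that paper, they attain $3.477$.

For unequal targets, $(2,1)$ is a chain exactly when $1<E_1/E_2<a_1/a_2$. Its load solves $a_1\chi_1+a_2\chi_2=E_1$ and $\chi_1+\chi_2=\tau_2$. In this range, (3) gives
$$\mu(E)=\max\Big\{\frac{a_1+a_2}{E_1},\ \frac{2a_2}{E_2}\Big\}.$$
Outside it, $\mu(E)=a_1/E_1+a_2/E_2$. The table shows the bandwidth needed for $E=(a_1+a_2,\,2a_2)\approx(1.038,\,0.729)$.

| Policy class | Packets per step |
|---|---|
| Whole estimates, $d=(1,2)$ | 1.649 |
| Schedules, including event-triggered ones | 1.149 |
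| All codes | 1 |

With $m=1$, these targets are met by adding one round robin over the unstable mode of each process. Any schedule that meets the same $E_2$ has $E_1\ge2a_1\approx1.346$.

## 5. CONCLUSION

We have determined the error exponents that linear packets with short headers can achieve when many copies of $n$ unstable processes share a lossless channel of fixed width. The region is given by a linear program and is attained by superposed round robins. We have also found exactly when scheduling is optimal in this regime and how much bandwidth it can lose. The results concern exponents and exact real packets. They do not give the optimal cost for a fixed $K$, and they do not cover packet loss, quantization or power constraints.

## Appendix A. PROOFS

Two classical ideas are used below. The elimination step in A.1 is a partial star–mesh transformation, also known as Kron reduction (Dörfler and Bullo, 2013). The sign pattern in part 4 of Lemma A.2 is the negative correlation of determinantal measures (Lyons, 2003). Both are verified directly.

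### A.1 Proof of Lemma 3.2

We view a matrix $H\in\mathcal H$ as a network on the nodes $0,1,\dots,p$, with symmetric nonnegative conductances $c_{jl}=-H_{jl}$ and $c_{j0}=(H\mathbf 1)_j$. For any vector $u$, with the convention $u_0=0$,
$$(Hu)_j=\sum_{l\ne j}c_{jl}(u_j-u_l).$$
Sums over $l$ in this proof include $l=0$.

Given a chain, put conductance $1/(a_{j_r}-a_{j_{r-1}})$ on its $r$-th edge. The resulting $H$ satisfies $Ha=e_{j_q}$ and $H\ell=\chi^{\mathcal C}$. Taking nonnegative combinations shows that $\mu(E)$ is at most the right side of (3).

For the other direction, choose a minimizer $H$ of (1) with the least trace. It exists because this is again a linear program with a nonnegative objective. Put $P_j=(a_j,\ell_j)$. For a class $j$, consider the vectors
$$P_j-P_l\ \ (\text{for } c_{jl}>0),\qquad\text{and also } (-1,0)\ \text{ if } (Ha)_j>0. \tag{A.1}$$

*Step 1: no nontrivial nonnegative combination of the vectors (A.1) is zero.* Suppose otherwise. After scaling, there are numbers $0\le\gamma_l\le c_{jl}$ and $0\le\beta\le(Ha)_j$ with
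$$\gamma:=\sum_{l\ne j}\gamma_l>0,\qquad \sum_{l\ne j}\gamma_l(P_j-P_l)=(\beta,0).$$
Put $v=\sum_{l\ne j}\gamma_l(e_j-e_l)$, where $e_0=0$, and let $H'=H-vv^\top/\gamma$. We have $v^\top\ell=0$, $v^\top a=\beta$ and $v^\top\mathbf 1=\gamma_0$. Consequently:

- $H'\ell=\nu$.
- $H'_{jl}=\gamma_l-c_{jl}\le0$, and the other off-diagonal entries do not increase.
- $(H'\mathbf 1)_j=c_{j0}-\gamma_0\ge0$ and $(H'a)_j=(Ha)_j-\beta\ge0$. The other entries of these two vectors do not decrease.

So $H'$ is feasible. Its objective is that of $H$ minus $\gamma_0\beta/\gamma\ge0$, and its trace is strictly smaller. This contradicts the choice of $H$.

*Step 2: the slopes at each node are ordered.* If a finite set of vectors does not have zero in its convex hull, then some linear functional is positive on all of them. Apply this to (A.1). The vector
$$\sum_{l\ne j}c_{jl}(P_j-P_l)+(Ha)_j(-1,0)=(0,\nu_j)$$
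is a positive combination of them, so the functional has a positive second coefficient. Normalizing it, we obtain a number $\sigma_j$ with
$$\ell_j-\ell_l>\sigma_j(a_j-a_l)\ \text{ if }c_{jl}>0,\qquad \sigma_j>0\ \text{ if }(Ha)_j>0. \tag{A.2}$$
No edge joins two classes with equal growth rates, since (A.2) at its two ends would give both $\ell_j>\ell_l$ and $\ell_l>\ell_j$. Orient every edge toward the larger growth rate. By (A.2), edges entering $j$ have slope greater than $\sigma_j$, and edges leaving $j$ have slope less than $\sigma_j$.

*Step 3: decomposition.* Put the flow $c_{jl}|a_j-a_l|$ on each oriented edge. The net inflow at class $j$ is $(Ha)_j\ge0$. The outflow from node $0$ is $a^\top H\mathbf 1=\mu(E)$.

The graph is acyclic, so the flow is a sum of path flows of total weight $\mu(E)$. Each path starts at $0$ and ends at a node with $(Ha)_j>0$. By Step 2, its slopes decrease strictly and its last slope is positive. Hence it is a chain.

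Finally, $\nu_j=(H\ell)_j$ equals the sum of flow times slope over the edges entering $j$, minus the same sum over the edges leaving $j$. This is $\sum_{\mathcal C}\theta_{\mathcal C}\chi_j^{\mathcal C}$, where $\theta_{\mathcal C}$ are the path weights. So (3) holds. That program has $p$ equality constraints, so a basic optimal solution uses at most $p$ chains. ∎

### A.2 Proof of Lemma 3.3

Write $\lesssim$ for an inequality up to a factor $K^{O(1)}$. Errors are measured in root mean square, uniformly in time. All eigenvalues of $F_l/\rho_l$ have modulus one, so $\|F_l^s\|\lesssim\rho_l^s$ for positive and negative integers $s=O(K)$. Put $\Omega=\prod_l\rho_l^{M_l}$.

Let $v_l(t)=\xi_{l,\,t\bmod M_l}(t)$, and define the commuting filters
$$(\mathcal T_lf)(t)=f(t)-F_l^{M_l}f(t-M_l).$$
Since
$$(\mathcal T_lv_l)(t)=\sum_{s=0}^{M_l-1}F_l^s\,\zeta_{l,\,t\bmod M_l}(t-s),$$
the signal $\mathcal T_lv_l$ has size $\lesssim\rho_l^{M_l}$. Also, $\mathcal T_l$ enlarges the size of any signal by a factor $\lesssim\rho_l^{M_l}$. Fix $j$ and put $\mathcal T=\prod_{l\ne j}\mathcal T_l$. Applying $\mathcal T_l$ first to each $v_l$ with $l\ne j$, we get
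$$\mathcal Tv=\mathcal Tv_j+\big(\text{error}\lesssim\Omega\rho_j^{-M_j}\big). \tag{A.3}$$

Fix $t$. The unknowns are $X_r=\xi_{j,\,(t-r)\bmod M_j}(t)$, with $r$ taken modulo $M_j$. Running the recursion backward gives, for every $s\ge0$,
$$v_j(t-s)=F_j^{-s}X_s-\sum_{w=0}^{s-1}F_j^{\,w-s}\,\zeta_{j,\,(t-s)\bmod M_j}(t-w). \tag{A.4}$$
The sum has size $O(1)$, because $\sum_{w\ge1}\|F_j^{-w}\|<\infty$.

For $\mathcal I\subseteq\{1,\dots,q\}\setminus\{j\}$, put $M_{\mathcal I}=\sum_{l\in\mathcal I}M_l$. Expand $\mathcal T$ and use (A.3) and (A.4). For $0\le r<M_j$, this gives
$$F_j^r(\mathcal Tv)(t-r)=\sum_{\mathcal I}(-1)^{|\mathcal I|}\Big(\prod_{l\in\mathcal I}(F_lF_j^{-1})^{M_l}\Big)X_{r+M_{\mathcal I}}+(\text{error}\lesssim\Omega).$$
The left side is known at time $t$. Let $S$ be the cyclic shift, $(SX)_r=X_{r+1}$, and put $U_l=S^{M_l}\otimes(F_lF_j^{-1})^{M_l}$. Stacking the $M_j$ equations shows that the estimator knows
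$$\prod_{l\ne j}(I-U_l)\,X$$
up to an error $\lesssim\Omega$.

The matrix $S$ is orthogonal, so for large $K$ there are two cases.

- If $\rho_l<\rho_j$, then $\|U_l\|\le1/2$, and hence $\|(I-U_l)^{-1}\|\le2$.
- If $\rho_l>\rho_j$, then $\|U_l^{-1}\|\le1/2$, and hence $\|(I-U_l)^{-1}\|\le2\|U_l^{-1}\|\lesssim(\rho_j/\rho_l)^{M_l}$.

Inverting the product therefore recovers $X$ with an error
$$\lesssim\Omega\prod_{l:\ \rho_l>\rho_j}(\rho_j/\rho_l)^{M_l}=\prod_l\min(\rho_j,\rho_l)^{M_l}.$$
Squaring gives the claim. ∎

### A.3 Proof of Theorem 3.1

We first extract from any code a sequence of covariance matrices with low-rank updates. We then count how many directions of these matrices lie below a given level. The derivative of this count with respect to the level yields a feasible matrix for (1).

Stack the unstable components of all local estimates, class by class, into a vector $\boldsymbol\xi_k$. Its $j$-th block has dimension $K\nu_j$. It has transition matrix $\mathbf A=\operatorname{diag}(I_K\otimes\Lambda_j)$ and is driven by white Gaussian noise, whose covariance we call $\mathbf W$.

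A *covariance path* of length $T$ is a random sequence $\Sigma_0,\dots,\Sigma_{T-1}\succeq0$ such that, with $\Sigma_{-1}=0$,
$$\Sigma_k=\mathbf A\Sigma_{k-1}\mathbf A^\top+\mathbf W-\Delta_k,\qquad \Delta_k\succeq0,\qquad \operatorname{rank}\Delta_k\le m. \tag{A.5}$$
Write $\langle X_k\rangle=T^{-1}\sum_{k<T}\mathbb EX_k$. Let $N_j^\delta(\Sigma)$ be the number of eigenvalues of the diagonal block $\Sigma_{jj}$ that exceed $e^{(\ell_j+\delta)K}$. A family of paths, indexed by infinitely many $K$, is *admissible* if $T/K\to\infty$ and
$$\langle N_j^\delta(\Sigma_k)\rangle=o(K)\qquad\text{for all } j \text{ and all }\delta>0 .$$

**Lemma A.1.** If $E$ is achievable, then an admissible family exists. If $E$ is achievable by schedules, all $\Sigma_k$ and $\Delta_k$ can be taken block diagonal with respect to the sensors.

**Proof:** Since $\beta_K=o(K)$, we can choose $T$ with $T/K\to\infty$ and $T\beta_K=o(K^2)$. We have $\sum_ie^{-E_iK}J_i(K)\le e^{o(K)}$. Hence there is a window $\{s,\dots,s+T-1\}$ on which the average error of every process $i$ is at most $e^{E_iK+o(K)}$. Let $\tilde\xi_{j,k}$ be the error of the remote estimate of block $j$ of $\boldsymbol\xi_{s+k}$. By Lemma 2.1,
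$$\big\langle|\tilde\xi_{j,k}|^2\big\rangle\le e^{\ell_jK+o(K)}. \tag{A.6}$$

Let $\mathcal G$ be generated by the seed and the innovations before time $s$. For each sequence $\gamma$ of $T$ headers, consider the *frozen* code, in which the headers in the window are forced to equal $\gamma$. In this code, each coefficient matrix is determined by $\mathcal G$ and the earlier packets.

By induction on $k$, the innovations at times $s,\dots,s+k$ are jointly Gaussian given $\mathcal G$ and the frozen packets up to time $s+k$. Indeed, each step appends an independent Gaussian vector and then conditions on $m$ known affine functionals. This conditioning lowers the covariance by a positive semidefinite matrix of rank at most $m$. So the conditional covariances $\Sigma_k^\gamma$ of $\boldsymbol\xi_{s+k}$ satisfy (A.5). For a schedule, the sensors remain conditionally independent, so these matrices are block diagonal.

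Let $g$ be the actual header sequence in the window, and define $\Sigma_k=\Sigma_k^g$. This is a covariance path, although it need not be the conditional covariance of the actual code. On the event $g=\gamma$, the actual and frozen codes produce the same packets and estimates.

Fix $j$ and $\delta,\kappa>0$. Consider a frozen code, and condition on $\mathcal G$ and on its packets up to time $s+k$. If $N_j^\delta(\Sigma_k^\gamma)\ge\kappa K$, then the error of block $j$ has, in a suitable orthonormal basis, at least $\kappa K$ independent Gaussian coordinates of variance at least $e^{(\ell_j+\delta)K}$. Whatever its mean, each of them has square at most $e^{(\ell_j+\delta/2)K}$ with probability at most $e^{-\delta K/4}$. A union bound over $\gamma$ gives
$$\Pr\big(N_j^\delta(\Sigma_k)\ge\kappa K\big)\le\Pr\big(|\tilde\xi_{j,k}|^2>e^{(\ell_j+\delta/2)K}\big)+e^{T\beta_K-\delta\kappa K^2/4}.$$
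By (A.6) and Markov's inequality, the average of the right side over $k$ tends to zero. Since $N_j^\delta\le K\nu_j$ and $\kappa$ is arbitrary, the family is admissible. ∎

For $\Sigma\succeq0$ and a block diagonal matrix $D=\operatorname{diag}(D_1,\dots,D_p)\succ0$, put
$$\Gamma=D^{1/2}(\Sigma+D)^{-1}D^{1/2},\qquad z_j(\Sigma,D)=\operatorname{Tr}\Gamma_{jj}.$$
Then $0\prec\Gamma\preceq I$, so $0\le z_j\le K\nu_j$. The quantity $z_j$ is a smooth count of the directions of class $j$ that are known to accuracy $D$. For $\varphi\in\mathbb R^p$, write $D(\varphi)=\operatorname{diag}(e^{\varphi_j}I)$.

**Lemma A.2.**

1. $z_j$ is nondecreasing in $D_j$ and nonincreasing in $D_l$ for $l\ne j$. Moreover, $z_j\ge\operatorname{Tr}D_j(\Sigma_{jj}+D_j)^{-1}$.
2. $z_j(\mathbf A\Sigma\mathbf A^\top,D)=z_j(\Sigma,\mathbf A^{-1}D\mathbf A^{-\top})$.
3. If $\Delta\succeq0$, the differences $z_j(\Sigma,D)-z_j(\Sigma+\Delta,D)$ are nonnegative. Their sum is at most $\min\{\operatorname{rank}\Delta,\ \operatorname{Tr}D^{-1}\Delta\}$.
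4. The Jacobian of $\varphi\mapsto z(\Sigma,D(\varphi))$ is symmetric, with nonpositive off-diagonal entries and nonnegative row sums.

**Proof:** 1) The formula $z_j=\operatorname{Tr}D_j[(\Sigma+D)^{-1}]_{jj}$ gives monotonicity in $D_l$. By the Schur complement, $[(\Sigma+D)^{-1}]_{jj}=(S_j+D_j)^{-1}$, where $0\preceq S_j\preceq\Sigma_{jj}$ and $S_j$ does not depend on $D_j$. This gives the lower bound. It also gives $z_j=K\nu_j-\operatorname{Tr}S_j(S_j+D_j)^{-1}$, which is nondecreasing in $D_j$.

2) Use $(\mathbf A\Sigma\mathbf A^\top+D)^{-1}=\mathbf A^{-\top}(\Sigma+\mathbf A^{-1}D\mathbf A^{-\top})^{-1}\mathbf A^{-1}$ and the fact that $\mathbf A$ is block diagonal.

3) Let $\Gamma'$ correspond to $\Sigma+\Delta$. Then
$$0\preceq\Gamma-\Gamma'\preceq I,\qquad \Gamma-\Gamma'=\Gamma D^{-1/2}\Delta D^{-1/2}\Gamma'.$$
So $\Gamma-\Gamma'$ has rank at most $\operatorname{rank}\Delta$ and trace norm at most $\operatorname{Tr}D^{-1}\Delta$. All three claims follow.

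4) Differentiation gives
$$\frac{\partial z_j}{\partial\varphi_l}=\mathbf 1_{\{j=l\}}\operatorname{Tr}\Gamma_{jj}-\operatorname{Tr}\big(\Gamma_{jl}\Gamma_{jl}^\top\big).$$
The sum over $l$ is $\operatorname{Tr}(\Gamma-\Gamma^2)_{jj}\ge0$. ∎

**Lemma A.3.** If an admissible family satisfies $\limsup_K\langle\operatorname{rank}\Delta_k\rangle\le r$, then $\mu(E)\le r$.

**Proof:** Let $\underline a=\min_ja_j$. Fix $\delta>0$ and $0<\eta\le\underline a/2$. Take for each class a real Jordan basis with a sufficiently small nilpotent part, so that
$$e^{a_j-\eta}I\preceq\Lambda_j^\top\Lambda_j\preceq e^{a_j+\eta}I. \tag{A.7}$$
This change of basis does not depend on $K$. It preserves (A.5). It also preserves admissibility, because the ordered eigenvalues of each diagonal block change by bounded factors.

Define
$$Z(\varphi)=\big\langle z(\Sigma_k,D(\varphi))\big\rangle\in\mathbb R^p .$$
In Steps 1 to 3, the estimates are uniform in $\varphi$ over the stated range, as $K\to\infty$ with $\delta$ and $\eta$ fixed.

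*Step 1: high levels.* Suppose that $\varphi_j\ge(\ell_j+\delta)K$. Part 1 of Lemma A.2 gives
$$z_j\ge\big(K\nu_j-N_j^{\delta/2}(\Sigma_k)\big)\big(1-e^{-\delta K/2}\big).$$
By admissibility,
$$Z_j(\varphi)=K\nu_j-o(K). \tag{A.8}$$

*Step 2: low levels.* Suppose that $\varphi\le2\delta K\mathbf 1$. Put
$$L_0=\lceil6\delta K/\underline a\rceil,\qquad \mathbf V=\sum_{s<L_0}\mathbf A^s\mathbf W(\mathbf A^s)^\top .$$
By part 2 of Lemma 2.1, the first $\sum_j\nu_j$ terms of this sum are together at least $cI$, where $c>0$ does not depend on $K$. Apply (A.7) to the last $\sum_j\nu_j$ terms. This gives $\mathbf V\succeq c'e^{\underline aL_0/2}I\succeq c'e^{3\delta K}I$ for some $c'>0$ independent of $K$.

For $k\ge L_0$, iterating (A.5) shows that $\Sigma_k+\Delta\succeq\mathbf V$ for some $\Delta\succeq0$ of rank at most $mL_0$. By part 3 of Lemma A.2,
$$\sum_jz_j(\Sigma_k,D(\varphi))\le mL_0+\operatorname{Tr}D(\varphi)\mathbf V^{-1}=mL_0+o(1).$$
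The times $k<L_0$ contribute $O(KL_0/T)=o(K)$ to the average. Hence
$$\mathbf 1^\top Z(\varphi)\le6m\delta K/\underline a+o(K). \tag{A.9}$$

*Step 3: growth is balanced by packets.* Suppose that $\varphi\ge\delta K\mathbf 1$. Put
$$Z^+(\varphi)=\big\langle z(\mathbf A\Sigma_k\mathbf A^\top,D(\varphi))\big\rangle,\qquad b(\varphi)=\big\langle z(\Sigma_k,D(\varphi))-z(\Sigma_k+\Delta_k,D(\varphi))\big\rangle .$$
By part 3 of Lemma A.2, $b\ge0$ and $\mathbf 1^\top b\le r+o(1)$.

Now $\Sigma_k+\Delta_k=\mathbf A\Sigma_{k-1}\mathbf A^\top+\mathbf W$. Removing $\mathbf W$ changes each $z_j$ by at most $\operatorname{Tr}D(\varphi)^{-1}\mathbf W=O(Ke^{-\delta K})$. Replacing $k-1$ by $k$ changes the average by $O(K/T)$. Therefore
$$Z(\varphi)-Z^+(\varphi)=b(\varphi)+o(1). \tag{A.10}$$
Put $f_j=2e_j-\mathbf 1$. Parts 1 and 2 of Lemma A.2 and (A.7) give
$$Z_j(\varphi-a-\eta f_j)\le Z_j^+(\varphi)\le Z_j(\varphi-a+\eta f_j). \tag{A.11}$$

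*Step 4: averaging over levels.* Let $s$ be uniform on $[0,1]$. Let $v$ be independent of $s$, with a smooth density that is compactly supported in $(\delta,2\delta)^p$ and depends only on $\delta$. Put
$$\Phi=K(s\ell+v),\qquad \overline Z(u)=\mathbb E\,Z(\Phi+u).$$
Let $H_K$ be the Jacobian of $\overline Z$ at $u=0$. For fixed $K$, the derivatives in part 4 of Lemma A.2 are bounded, so we may differentiate under the expectations. Thus $H_K$ is symmetric, has nonpositive off-diagonal entries, and satisfies $H_K\mathbf 1\ge0$.

The density $\psi$ of $s\ell+v$ is smooth and compactly supported, and
$$\overline Z(u)=\int Z(Kx)\,\psi(x-u/K)\,dx .$$
Recall that $0\le Z_j\le K\nu_j$. Hence the first derivatives of $\overline Z$ are bounded by a constant $C_\delta$, and the second derivatives by $C_\delta/K$. The constant $C_\delta$ depends neither on $K$ nor on $\eta$. In particular, $\overline Z(u)=\overline Z(0)+H_Ku+O(1/K)$ for bounded $u$.

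Set $\varphi=\Phi$ in (A.10) and (A.11) and take expectations. With $\bar b=\mathbb E\,b(\Phi)$, we obtain
$$\big|(H_Ka)_j-\bar b_j\big|\le pC_\delta\eta+o(1),\qquad \bar b\ge0,\qquad \mathbf 1^\top\bar b\le r+o(1). \tag{A.12}$$
Integration in $s$ gives
$$H_K\ell=\frac1K\,\mathbb E\big[Z(K(\ell+v))-Z(Kv)\big].$$
By (A.8) and (A.9),
$$\sum_j\big|(H_K\ell)_j-\nu_j\big|\le6m\delta/\underline a+o(1). \tag{A.13}$$

*Step 5: limits.* The entries of $H_K$ are bounded by $C_\delta$. Take a convergent subsequence as $K\to\infty$, and then a convergent subsequence of these limits as $\eta\to0$. By (A.12) and (A.13), the resulting matrix $H^\delta$ satisfies
$$H^\delta\in\mathcal H,\qquad \mathbf 1^\top H^\delta a\le r,\qquad |H^\delta\ell-\nu|\le6m\delta/\underline a .$$
The set $\{H\ell:\ H\in\mathcal H,\ \mathbf 1^\top Ha\le r\}$ is a linear image of a polyhedron, so it is closed. Letting $\delta\to0$ shows that it contains $\nu$. Hence $\mu(E)\le r$. ∎

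If $E$ is achievable, Lemma A.1 and Lemma A.3 with $r=m$ give $\mu(E)\le m$. This completes the proof of Theorem 3.1. ∎

### A.4 Proof of Theorem 3.6

*Schedules.* Suppose that $\mu_{\rm s}(E)\le m$. Run the construction of Theorem 3.4 with single-class chains and the weights $\nu_j/\tau_j$. Every packet then involves one sensor, so the code is a periodic schedule.

Conversely, suppose that schedules achieve $E$, and take the block diagonal family of Lemma A.1. Let $\Delta_k^{(i)}$ be the block of $\Delta_k$ that belongs to the copies of process $i$. Then $\sum_i\operatorname{rank}\Delta_k^{(i)}\le m$. Along a subsequence of $K$, each $\langle\operatorname{rank}\Delta_k^{(i)}\rangle$ has a limit $r_i$, and $\sum_ir_i\le m$.

The blocks that belong to process $i$ form an admissible family for that process alone. For a single process, every chain is a single class. So Lemmas A.3 and 3.2 give $\sum_j\nu_j/\tau_j\le r_i$, where the sum runs over the classes of process $i$. Summing over $i$ gives $\mu_{\rm s}(E)\le m$.

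*Whole-estimate policies.* Put $\bar a_i=2\ln\rho(A_i)$. If the newest complete estimate of a copy has age $\tau\ge1$, its error is $\operatorname{Tr}h_i^\tau(\overline P_i)$. This is at most $(\tau+1)^{O(1)}e^{\bar a_i\tau}$. It is also at least $ce^{\bar a_i\tau}$ for some $c>0$, because a left eigenvector $v$ for an eigenvalue of largest modulus satisfies $v^*Q_iv>0$.

Suppose that such policies achieve $E$. Fix $\delta>0$ and put $t_i=(E_i+\delta)K/\bar a_i$. By the lower bound on the error, the long-run expected fraction of copies of process $i$ with age at least $t_i$ is $o(1)$. One complete estimate keeps the age of one copy below $t_i$ for at most $t_i+1$ steps. Process $i$ therefore uses at least $(1-o(1))\,d_iK/t_i$ packets per step on average. Summing over $i$, and letting $K\to\infty$ and then $\delta\to0$, gives $\mu_{\rm w}(E)\le m$.

Conversely, suppose that $\mu_{\rm w}(E)\le m$. In each frame of $L$ steps, give process $i$ exactly $\lfloor L\bar a_i/(mE_i)\rfloor$ blocks of $d_i$ consecutive steps. These blocks fit into the frame. In each block, the next $m$ copies of process $i$ in cyclic order send their estimates without interruption. Take $L=\lceil\sqrt K\rceil$. The age of every copy of process $i$ is then at most $(1+o(1))KE_i/\bar a_i$, so $J_i(K)\le e^{E_iK+o(K)}$. ∎
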